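# A Modulus-Free Levenberg–Marquardt Method and Its Convergence Rate under a Critical Hölderian Local Error Bound

Claude

*Autonomous unpublished manuscript*

**Abstract:** Superlinear rates for the Levenberg–Marquardt (LM) method under a Hölderian local error bound of exponent $\gamma$ have required a $v$-Hölder continuous Jacobian with $\gamma(1+v)>1$. This paper treats the critical case $\gamma(1+v)=1$, as well as Jacobians that are merely continuous. Let $\Omega$ be the primitive of a concave modulus of continuity of the Jacobian, and suppose that $\|F(x)\|\ge\Omega(\beta\operatorname{dist}(x,X^*))$ near a solution $x^*$ at which the iterates accumulate. We propose an LM algorithm that uses neither $\Omega$ nor $\beta$. If $\beta>\sqrt2$, it satisfies $\|x_{k+1}-x^*\|=O(\Omega(\|x_k-x^*\|))$. In particular, it is locally Q-superlinear for every continuously differentiable system with the usual local error bound. If $\beta>1$ and the Jacobian is Hölder continuous, it converges at least R-linearly. For Lipschitz Jacobians, neither $\sqrt2$ nor $1$ can be lowered by any choice of LM parameters.

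**Keywords:** Levenberg–Marquardt method; nonlinear equations; Hölderian local error bound; critical exponent; modulus of continuity

## 1. Introduction

Models in mechanics, chemical kinetics and economics often lead to equations with singular or nonisolated solutions. We consider

$$F(x)=0,\tag{1}$$

where $F:\mathbb R^n\to\mathbb R^n$ is continuously differentiable, with Jacobian $J$ and nonempty solution set $X^*$. Norms are Euclidean, $N(x^*,b)$ is the closed ball of radius $b$ about $x^*$, and $F_k=F(x_k)$, $J_k=J(x_k)$.

The LM method [1,2] regularizes the Gauss–Newton step. Its trial step is

$$d_k(\lambda)=-(J_k^TJ_k+\lambda I)^{-1}J_k^TF_k,\qquad\lambda\ge0,\tag{2}$$

where $d_k(0)$ means the limit as $\lambda\downarrow0$. For Lipschitz continuous $J$, suitable parameters give quadratic convergence [3,4] under the local error bound

$$\sigma\operatorname{dist}(x,X^*)\le\|F(x)\|\quad\text{near }x^*\in X^*,\qquad\sigma>0.\tag{3}$$

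Several later analyses [5–9] assume only that, near $x^*$,

$$c\operatorname{dist}(x,X^*)\le\|F(x)\|^\gamma,\qquad\|J(x)-J(y)\|\le\kappa\|x-y\|^v,\qquad\gamma,v\in(0,1].\tag{4}$$

The rate depends on the parameter. Yamashita and Fukushima [3] used $\|F_k\|^2$, and Fan and Yuan [4] used $\|F_k\|^\delta$. Fan [10] added a factor controlled by a ratio test, and Amini et al. [11] made that test non-monotone. Han and Rui [9] combined these ideas in their ALLM algorithm, with $\delta\in[1,2]$. Their main result [9, Theorem 3] gives the order $\min\{\gamma(1+\delta),\gamma(1+v)\}$ under (4), provided that

$$\gamma(1+v)>1,\qquad 1/\gamma-1<\delta\le2\gamma v.$$

The orders obtained in [5–9] are at most $\gamma(1+v)$, so they give no rate when $\gamma(1+v)=1$. Other results for singular problems add a Łojasiewicz gradient inequality [5], or 2-regularity together with a restricted set of starting points [12]. Jacobians that are not Hölder continuous are also excluded by (4). For proximal Newton-like methods, Lee and Wright [13] obtain superlinear convergence with a uniformly continuous Jacobian, provided that the damping decays sufficiently slowly. Their setting requires the Jacobian to be positive semidefinite at the limit.

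We address both restrictions by comparing the error bound with the Taylor remainder. Let $\omega$ be a concave modulus of continuity of $J$, put $\Omega(t)=\int_0^t\omega$, and assume that

$$\|F(x)\|\ge\Omega\big(\beta\operatorname{dist}(x,X^*)\big)$$

near a solution $x^*$ at which the iterates accumulate. Our algorithm has the following properties.

- If $\beta>\sqrt2$, then $\|x_{k+1}-x^*\|=O(\Omega(\|x_k-x^*\|))$. This covers (4) with $\gamma(1+v)>1$, and every $C^1$ map satisfying (3). If $J$ has constant rank on $X^*$ near $x^*$, then $\beta>1$ suffices.
- If $\beta>1$ and $\omega(t)=\kappa t^v$, the convergence is at least R-linear.

For example, at $v=1$ and $\gamma=1/2$ the constants in (4) determine the rate:

| Constants in (4) | Guarantee for our algorithm | Worst case for every choice of LM parameters |
|---|---|---|
| $c^2>\kappa$ | Q-quadratic | at best quadratic |
| $\kappa/2<c^2\le\kappa$ | R-linear | at best linear |
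| $c^2\le\kappa/2$ | none | sublinear, or no convergence to a solution |

The first row also holds for the unchanged ALLM algorithm. So does the second when $\delta=1$ and, as assumed in [9], the iterates stay near $x^*$ and approach $X^*$.

The superlinear result has two ingredients. First, we prove that $\beta>\sqrt2$ forces (3), whereas $\beta=\sqrt2$ does not. Second, we relax the damping only when the linearization error is small compared with the linearized residual. This rule makes knowledge of $\omega$ unnecessary.

Section 2 presents the algorithm and its global convergence. Section 3 proves the rates, Section 4 shows their sharpness, and Section 5 concludes.

## 2. The Modulus-Free LM Algorithm and Its Global Convergence

For a trial step $d_k$, write

$$e_k=\|F_k\|,\qquad w_k=F_k+J_kd_k,\qquad\pi_k=e_k-\|w_k\|,\qquad T_k=\|F(x_k+d_k)-w_k\|.$$

The actual and predicted reductions and their ratio are

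$$Ared_k=e_k^2-\|F(x_k+d_k)\|^2,\qquad Pred_k=e_k^2-\|w_k\|^2,\qquad r_k=\frac{Ared_k}{Pred_k}.$$

Besides this ratio, we use the test

$$T_k<\tfrac12\|w_k\|.\tag{5}$$

**Algorithm 1** (MFLM Algorithm)

**Step 1.** Choose $x_0$, $m>0$, $\mu_0>m\sqrt{e_0}$ and $0<p_0\le p_1\le p_2<1$. Put $k=0$.

**Step 2.** Stop if $J_k^TF_k=0$. Otherwise put $\Delta_k=e_k/\mu_k$.

**Step 3.** Let $\lambda_k$ be the least $\lambda\ge0$ with $\|d_k(\lambda)\|\le\Delta_k$, and put $d_k=d_k(\lambda_k)$.

**Step 4.** Put $x_{k+1}=x_k+d_k$ if $r_k\ge p_0$, and $x_{k+1}=x_k$ otherwise.

**Step 5.** Put

$$\mu_{k+1}=\begin{cases}4\mu_k,&\text{if }r_k<p_1,\\ \max\{\mu_k/4,\ m\sqrt{e_{k+1}}\},&\text{if }r_k>p_2\text{ and (5) holds},\\ \mu_k,&\text{otherwise.}\end{cases}$$

**Step 6.** Increase $k$ by one and go to Step 2.

Step 3 is Moré's trust region form of the LM step [14]: $d_k$ minimizes $\|F_k+J_kd\|$ over $\|d\|\le\Delta_k$, and $\|d_k\|=\Delta_k$ if $\lambda_k>0$. Radii tied to the residual were studied by Fan [15]. Test (5) is in the spirit of the forcing terms of Eisenstat and Walker [16].

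An iteration needs one function value, at most one Jacobian, and one trust region subproblem. The subproblem generally costs more than the single linear system of ALLM.

We assume from now on that the iteration does not stop. The symbols $C$ and $c_1$ denote positive constants, independent of $k$, that may change from line to line.

**Lemma 1.** *Every step of the form (2) has the following properties.*

(1) *If $T_k<(1-p_2)\pi_k/3$, then $r_k>p_2$.*

(2) *If $r_k\ge p_0$, then $e_k-\|F(x_k+d_k)\|\ge p_0\pi_k/2$.*

*The MFLM algorithm also satisfies*

$$\Delta_k\le\sqrt{e_k}/m,\qquad\|J_k^Tw_k\|\le\mu_k\|w_k\|.\tag{6}$$

**Proof.** We have $e_k\pi_k\le Pred_k\le2e_k\pi_k$. In case (1), $T_k\le e_k$, so

$$Pred_k-Ared_k\le T_k(2\|w_k\|+T_k)\le3e_kT_k<(1-p_2)Pred_k.$$

In case (2), $p_0e_k\pi_k\le Ared_k\le2e_k(e_k-\|F(x_k+d_k)\|)$.

In the MFLM algorithm $e_k$ is nonincreasing, so induction gives $\mu_k\ge m\sqrt{e_k}$. This is the first inequality in (6).

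By (2), $J_k^Tw_k=-\lambda_kd_k$ and $\|J_kd_k\|\le e_k$. The second inequality is therefore trivial if $\lambda_k=0$. Otherwise

$$\Delta_k\|J_k^Tw_k\|=\lambda_k\|d_k\|^2=-w_k^TJ_kd_k\le e_k\|w_k\|.\qquad\square$$

**Assumption 1.** *Either $\{x_k\}$ is bounded, or $J$ is bounded and uniformly continuous on $\mathbb R^n$.*

**Theorem 1.** *If Assumption 1 holds, the MFLM iterates satisfy $\liminf_{k\to\infty}\|J_k^TF_k\|=0$.*

**Proof.** The radii are bounded by (6). In either case of Assumption 1, therefore, $\|J_k\|\le L$ for some $L$, and $T_k=o(\Delta_k)$ uniformly as $\Delta_k\to0$.

Suppose that $\|J_k^TF_k\|\ge\epsilon>0$ for all $k$. Then $\epsilon/L\le e_k\le e_0$. Minimizing the model along $-J_k^TF_k$ gives Powell's bound [17]

$$Pred_k\ge\epsilon\min\{\Delta_k,\epsilon/L^2\}.$$

Since $\pi_k\ge Pred_k/(2e_0)$, Lemma 1 gives $r_k>p_2$ whenever $\mu_k$ is sufficiently large. Hence $\{\mu_k\}$ is bounded above. It follows that infinitely many steps are accepted and that $Pred_k\ge c_1$. Each accepted step then lowers $e_k^2$ by at least $p_0c_1$, which is impossible. $\square$

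## 3. Convergence Rate

A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(t)>0$ for $t>0$. We put $\Omega(t)=\int_0^t\omega(s)\,ds$.

**Assumption 2.** *There are $x^*\in X^*$, $b\in(0,1)$, $\beta>0$ and a modulus $\omega$ such that, for all $x,y\in N(x^*,b)$,*

(a) $\|J(x)-J(y)\|\le\omega(\|x-y\|)$;

(b) $\|F(x)\|\ge\Omega(\beta\operatorname{dist}(x,X^*))$.

Every continuous map on a closed ball has a concave modulus of continuity, so (a) alone places no restriction on $F$. After reducing $b$, part (b) holds with any prescribed $\beta$ if (3) holds. The same is true, with $\omega(t)=\kappa t^v$, if (4) holds with $\gamma(1+v)>1$. At the critical exponent, (4) is exactly Assumption 2 with

$$\omega(t)=\kappa t^v,\qquad\gamma=\frac1{1+v},\qquad\beta=c\Big(\frac{1+v}{\kappa}\Big)^{\gamma}.\tag{7}$$

Part (a) implies

$$\|F(y)-F(x)-J(x)(y-x)\|\le\Omega(\|y-x\|),\qquad x,y\in N(x^*,b).\tag{8}$$

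The function $\Omega$ is strictly increasing, and $\Omega(t)=o(t)$ as $t\to0$. Since $\omega(t)$ is nondecreasing and $\omega(t)/t$ is nonincreasing, integration gives

$$a\Omega(t)\le\Omega(at)\le a^2\Omega(t)\qquad(a\ge1),\tag{9}$$

$$\Omega(s)\le\Omega(R)+\frac{\Omega'(R)}{2R}(s^2-R^2)\qquad(s\ge0,\ R>0).\tag{10}$$

Let $\bar x$ denote a solution nearest to $x$, and put $h_k=\bar x_k-x_k$. We begin with a direct comparison of (b) and (8). Similar comparisons appear in [5, Proposition 2] and, for Hölder stable inverse problems, in [18].

**Lemma 2.** *Let Assumption 2 hold with $\beta>1$, and put $\eta=1-1/\beta$. For $x\in N(x^*,b/2)$ and $h=\bar x-x$,*

$$\|F(x)+J(x)h\|\le\Omega(\|h\|)\le(1-\eta)\|F(x)\|,\qquad\|h\|\le C\|F(x)\|^{1/2}.\tag{11}$$

*If $x_k\in N(x^*,b/2)$ and $d_k$ minimizes $\|F_k+J_kd\|$ over $\|d\|\le\Delta$, then*

$$\pi_k\ge\eta e_k\min\{1,\Delta/\|h_k\|\}.\tag{12}$$

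**Proof.** We have $\bar x\in N(x^*,b)$, so (8) gives the first inequality. By (9),

$$\beta\Omega(1)\|h\|^2\le\beta\Omega(\|h\|)\le\Omega(\beta\|h\|)\le\|F(x)\|.$$

This proves (11). By convexity, $\|F_k+\alpha J_kh_k\|\le(1-\alpha\eta)e_k$ for $\alpha\in[0,1]$. Taking $\alpha=\min\{1,\Delta/\|h_k\|\}$ proves (12). $\square$

The next lemma is the central step. Ahookhosh et al. [5, Proposition 1] showed that (4) with $\gamma(1+v)>1$ forces $J(x^*)$ to be injective when $x^*$ is isolated. Behling and Iusem [19] derived the constant rank of $J$ on $X^*$ from (3). Here the solutions need not be isolated, and (3) is the conclusion. The penalized maximization in the proof is Ekeland's device [20].

**Lemma 3.** *Let Assumption 2 hold, and suppose that either*

(i) *$\beta>\sqrt2$, or*

(ii) *$\beta>1$ and $\operatorname{rank}J$ is constant on $X^*$ near $x^*$.*

*Then (3) holds for some $\sigma>0$.*

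**Proof.** *Reduction to the kernel.* Take $x^*=0$. Let $\Pi$ and $P$ be the orthogonal projectors onto $E=\ker J(0)$ and $Y=\operatorname{range}J(0)$. The map $H(x)=(\Pi x,PF(x))$ into $E\times Y$ has an invertible derivative at $0$. For small $z\in E$, define

$$\Phi(z)=H^{-1}(z,0),\qquad G(z)=F(\Phi(z)).$$

Then $\Pi\Phi(z)=z$, $G(z)\perp Y$, and $\Phi'(0)$ is the inclusion of $E$ in $\mathbb R^n$. Since $H^{-1}$ is locally Lipschitz, $\|x-\Phi(\Pi x)\|\le C\|F(x)\|$ near $0$. It therefore suffices to prove that $G$ vanishes near $0$. This is trivial if $E=\{0\}$.

Fix $a>1$ with $a^2\sqrt2<\beta$ in case (i), and with $a^2<\beta$ in case (ii). Choose $\varrho>0$ so small that, with $B=\{z\in E:\|z\|\le\varrho\}$, the following hold:

- $\Phi$ is $a$-Lipschitz on $B$, and $\Phi(B)\subset N(0,b)$.
- Every $y\in X^*$ with $\|y\|\le\varrho$ equals $\Phi(\Pi y)$.
- For $x\in\Phi(B)$, the map $(I-\Pi)J(x)^T:Y\to E^\perp$ is invertible.
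- For $x\in\Phi(B)$ and each unit vector $u\perp Y$, the unique $\tilde u\in u+Y$ with $J(x)^T\tilde u\in E$ satisfies $\|\tilde u\|\le a$.

The last two properties follow by continuity, because $J(0)^T:Y\to E^\perp$ is invertible and $J(0)^Tu=0$.

Put $Z=\{z\in B:G(z)=0\}$, $D(z)=\operatorname{dist}(z,Z)$ and $B'=\{z\in E:\|z\|\le\varrho/(2a)\}$. For $z\in B'$, a solution $y$ nearest to $\Phi(z)$ has norm at most $\varrho$. Thus $\Pi y\in Z$ and $D(z)\le\|\Phi(z)-y\|$. Assumption 2(b) gives

$$\Omega(\beta D(z))\le\|G(z)\|,\qquad z\in B'.\tag{13}$$

Given $z\in B$ and a unit vector $u\perp Y$, put $p=J(\Phi(z))^T\tilde u\in E$. Apply (8) to $\Phi(z)$ and $\Phi(z')$, take the inner product with $\tilde u$, and use (9). Since $\tilde u^TG=u^TG$ and $p\in E$, we obtain

$$|u^TG(z')-u^TG(z)-p^T(z'-z)|\le\widetilde\Omega(\|z'-z\|),\qquad z'\in B,\tag{14}$$

where $\widetilde\Omega(s)=\Omega(a^2s)$. This function is again the primitive of a modulus.

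We need two facts about $p$. First, $\|p\|\le a\|J(\Phi(z))\Pi\|$, which tends to zero with $z$. Second, $p=0$ whenever $J(\Phi(z))$ has the same rank as $J(0)$. Indeed, $I-\Pi$ then maps $\operatorname{range}J(\Phi(z))^T$ onto the space $E^\perp$ of the same dimension. It is therefore injective on that range, and it annihilates $p$.

*Case (ii).* Suppose that there are arbitrarily small $z'\notin Z$, and let $z\in Z$ be nearest to $z'$. Use (14) with $u=G(z')/\|G(z')\|$, noting that $p=0$. Together with (13), it gives $\Omega(\beta D(z'))\le\Omega(a^2D(z'))$. This contradicts $a^2<\beta$.

*Case (i).* At the base point $0$ we have $p=0$, so (14) gives $\|G(z)\|\le\Omega(a^2\|z\|)$. By (13),

$$D(z)\le\tau\|z\|\quad(z\in B'),\qquad\tau:=a^2/\beta<1/\sqrt2.\tag{15}$$

Suppose that there are arbitrarily small $z_0\notin Z$. Let $z$ maximize $D(\cdot)-\|\cdot-z_0\|/\sqrt2$ on $B'$, and put $t=D(z)$. Then

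$$t\ge D(z_0)+\|z-z_0\|/\sqrt2>0.$$

Combined with (15), this gives $(1-\sqrt2\tau)\|z\|\le\|z_0\|$. Hence $z$ and $t$ tend to zero with $z_0$. Maximality also gives

$$D(z+q)\le t+\|q\|/\sqrt2\qquad\text{whenever }z+q\in B'.\tag{16}$$

Take $u=G(z)/\|G(z)\|$ and the corresponding $p$ at $z$. Put

$$R=\sqrt2\,t,\qquad\chi=\widetilde\Omega'(R)/R,\qquad q=p/\chi.$$

For small $z_0$ we have $\chi\ge\widetilde\Omega'(1)>0$. Thus $q\to0$ as $z_0\to0$, and we may assume that $z+q\in B'$. By (16), there is $y\in E$ with $z+y\in Z$ and

$$\|y-q\|^2\le\big(t+\|q\|/\sqrt2\big)^2\le R^2+\|q\|^2.$$

Now use (14) with $z'=z+y$, followed by (10) for $\widetilde\Omega$:

$$\begin{aligned}\|G(z)\|&\le\widetilde\Omega(\|y\|)-\chi q^Ty\\&\le\widetilde\Omega(R)+\frac\chi2\big(\|y-q\|^2-\|q\|^2-R^2\big)\\&\le\Omega(a^2\sqrt2\,t).\end{aligned}$$

Since $a^2\sqrt2<\beta$ and $t>0$, this contradicts (13). $\square$

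The following lemma explains the role of test (5).

**Lemma 4.** *Let (3) hold. If $x_k$ and $x_k+d_k$ are sufficiently close to $x^*$ and (5) holds, then*

$$\|J_k^Tw_k\|\ge\frac\sigma6\|w_k\|>0.$$

**Proof.** Put $y=x_k+d_k$ and $g=y-\bar y$. By (5), $w_k$, $F(y)$ and $g$ are nonzero, and

$$w_k^TF(y)\ge\tfrac12\|w_k\|^2\ge\tfrac13\|w_k\|\|F(y)\|\ge\tfrac\sigma3\|w_k\|\|g\|.$$

The point $x_k$ and the segment $[\bar y,y]$ are close to $x^*$. Continuity of $J$ therefore gives $\|F(y)-J_kg\|\le\sigma\|g\|/6$, so

$$w_k^TF(y)\le\|J_k^Tw_k\|\|g\|+\tfrac\sigma6\|w_k\|\|g\|.$$

Comparing the two bounds proves the claim. $\square$

Convergence of the iterates follows from a length estimate of Łojasiewicz type; compare [21].

**Lemma 5.** *Let Assumption 2 hold with $\beta>1$. If some MFLM iterate is sufficiently close to $x^*$, then the sequence converges to a solution $\hat x\in N(x^*,b/2)$, and $\|x_k-\hat x\|\le C\sqrt{e_k}$ for large $k$.*

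**Proof.** Let $x_k\in N(x^*,b/2)$. By (6), (11) and (12), $\pi_k\ge c_1\sqrt{e_k}\,\Delta_k$. For an accepted step, Lemma 1(2) then gives

$$\|x_{k+1}-x_k\|\le C\big(\sqrt{e_k}-\sqrt{e_{k+1}}\big).$$

The same inequality is trivial for a rejected step.

Suppose that $\|x_j-x^*\|+C\sqrt{e_j}<b/2$. Summation and induction show that all later iterates stay in $N(x^*,b/2)$ and converge to a point $\hat x$, with the stated estimate. Theorem 1 gives $J(\hat x)^TF(\hat x)=0$. Hence $\|F(\hat x)+J(\hat x)h\|\ge\|F(\hat x)\|$ for every $h$, and (11) forces $F(\hat x)=0$. $\square$

We can now prove the main result.

**Theorem 2.** *Let Assumption 2 hold with $\beta>1$, and let $x^*$ be an accumulation point of the MFLM iterates. Then $x_k\to x^*$, and the following statements hold.*

(1) *If $\beta>\sqrt2$, or if $\operatorname{rank}J$ is constant on $X^*$ near $x^*$, then for all large $k$,*

$$\|x_{k+1}-x^*\|\le C\,\Omega(\|x_k-x^*\|).\tag{17}$$

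*Thus the convergence is Q-superlinear, with Q-order at least $1+v$ when $\omega(t)=\kappa t^v$.*

(2) *If $\omega(t)=\kappa t^v$ with $v\in(0,1]$, then $\|F_k\|$ and $\|x_k-x^*\|$ tend to zero at least R-linearly.*

**Proof.** Lemma 5 gives $x_k\to x^*$, and then $\Delta_k\to0$ by (6). We consider only large $k$, so that $e_k\le1$ and $T_k\le\Omega(\Delta_k)$.

(1) By Lemma 3, the bound (3) holds. Lemma 4 and (6) show that (5) can hold only when $\mu_k\ge\sigma/6$. The parameter $\mu_k$ decreases only when (5) holds, and then by a factor of at most four. Therefore

$$\inf_k\mu_k>0,\qquad\|d_k\|\le\Delta_k\le Ce_k.$$

By (3) and (12),

$$\pi_k\ge\eta\min\{e_k,\sigma\Delta_k\}\ge c_1\Delta_k.$$

Since $T_k=o(\Delta_k)$, Lemma 1 gives $r_k>p_2$ for all large $k$. From then on every step is accepted, and $\mu_k$ is nonincreasing with a positive limit.

Because $m\sqrt{e_{k+1}}\to0$, each sufficiently late occurrence of (5) would divide $\mu_k$ by four. Hence (5) holds only finitely often. Eventually,

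$$e_{k+1}\le\|w_k\|+T_k\le3T_k\le3\Omega(Ce_k)=o(e_k).$$

Consequently,

$$\|x_{k+1}-x^*\|\le C\sum_{j>k}e_j\le Ce_{k+1}\le C\Omega(Ce_k).$$

Now $e_k\le C\|x_k-x^*\|$ and (9) give (17).

(2) Put $\gamma=1/(1+v)\ge1/2$ and

$$\rho_k=\Delta_k/e_k^\gamma=e_k^{1-\gamma}/\mu_k.$$

Assumption 2(b) gives $\|h_k\|\le Ce_k^\gamma$. By (8) and (12),

$$\pi_k\ge c_1e_k\min\{1,\rho_k\},\qquad T_k\le Ce_k\rho_k^{1+v}.$$

By Lemma 1(1), there is $\bar\rho\in(0,1/m]$ such that

$$\rho_k\le\bar\rho\quad\Longrightarrow\quad r_k>p_2\ \text{ and }\ T_k\le e_k/6.\tag{18}$$

By Lemma 1(2), there is $\zeta\in[1/2,1)$ such that every accepted step with $\rho_k\ge\bar\rho/16$ satisfies $e_{k+1}\le\zeta e_k$. An iteration with $e_{k+1}>\zeta e_k$ therefore falls into one of two cases.

*Case 1: $\rho_k\ge\bar\rho/16$.* The step must be rejected. Thus $\mu_{k+1}=4\mu_k$, and $\rho_k>\bar\rho$ by (18).

*Case 2: $\rho_k<\bar\rho/16$.* Here $r_k>p_2$. Test (5) holds, since otherwise $e_{k+1}\le3T_k\le e_k/2$. Moreover, $\mu_k/4>4me_k^{1-\gamma}\ge m\sqrt{e_{k+1}}$. Thus $\mu_{k+1}=\mu_k/4$.

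Define

$$V_k=|\log_4(4\rho_k/\bar\rho)|,\qquad\ell_k=\log_4(e_k/e_{k+1})\ge0.$$

We have

$$\log_4(\rho_{k+1}/\rho_k)=-(1-\gamma)\ell_k-\log_4(\mu_{k+1}/\mu_k).$$

The number $\log_4(4\rho_k/\bar\rho)$ exceeds $1$ in Case 1 and is below $-1$ in Case 2. In both cases, therefore, $V_{k+1}\le V_k-1+\ell_k$.

At every other iteration, $V_{k+1}\le V_k+1+\ell_k$ and $\ell_k\ge\log_4(1/\zeta)>0$. Hence $V_{k+1}\le V_k-1+C\ell_k$ for all $k$ beyond some $k_0$. Summing and using $V_k\ge0$ gives

$$k-k_0\le V_{k_0}+C\log_4(e_{k_0}/e_k).$$

So $e_k\to0$ R-linearly, and Lemma 5 gives the same conclusion for $\|x_k-x^*\|$. $\square$

Since (3) implies Assumption 2 with any $\beta$, Hölder continuity can be omitted altogether.

**Corollary 1.** *Let $F$ be continuously differentiable and satisfy (3) at a solution $x^*$ that is an accumulation point of the MFLM iterates. Then $x_k\to x^*$ Q-superlinearly, and (17) holds for every modulus of $J$ near $x^*$.*

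**Remark 1.** Theorem 2 also describes every run started sufficiently close to $x^*$. By Lemma 5, such a run converges to a solution $\hat x$, and Assumption 2 holds about $\hat x$ with the same $\omega$ and $\beta$. The rank of $J$ is lower semicontinuous, so its restriction to $X^*$ is locally constant on a relatively open dense subset. Even for $1<\beta\le\sqrt2$, the convergence is superlinear whenever $\hat x$ belongs to that subset.

**Remark 2.** Lemma 5 and Theorem 2(2) use Assumption 2(b) only to obtain a vector $h$ with

$$\|F(x)+J(x)h\|\le(1-\eta)\|F(x)\|,\qquad\|h\|\le C\|F(x)\|^{1/(1+v)}$$

when $\omega(t)=\kappa t^v$. Such a vector also exists for the four functions in [9, Example 1], with fractional powers read as powers of absolute values. All four have $\gamma(1+v)=1$. For Function 2, take $h=-x/2$. The components of the others are multiples of powers $\xi_i(x)^{a_i}$ of independent linear forms, with $\max a_i=1+v$, and we take $\xi_i(h)=-\xi_i(x)/a_i$. The MFLM algorithm is therefore locally R-linear on all four.

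We finally turn to the unchanged ALLM algorithm [9]. For $\theta\in[0,1]$ and $\delta\in[1,2]$, it takes $d_k=d_k(\lambda_k)$ with

$$\lambda_k=\mu_k\Big(\theta\frac{e_k^\delta}{1+e_k^\delta}+(1-\theta)\min\{e_k^\delta,e_k^{-\delta}\}\Big),$$

and uses the non-monotone ratio

$$\hat r_k=\frac{M_k^2-\|F(x_k+d_k)\|^2}{Pred_k}\ge r_k,\qquad M_k=\max_{0\le j\le\min\{N_0,k\}}e_{k-j}.$$

A step is accepted if $\hat r_k\ge p_0$. Starting from $\mu_0>m$, the parameter becomes $4\mu_k$ if $\hat r_k<p_1$, becomes $\max\{\mu_k/4,m\}$ if $\hat r_k>p_2$, and is otherwise kept. Thus $\mu_k\ge m$, the sequence $M_k$ is nonincreasing, and $\mu_ke_k^\delta/2\le\lambda_k\le\mu_ke_k^\delta$ when $e_k\le1$.

**Theorem 3.** *Let Assumption 2 hold with $\omega(t)=\kappa t^v$ and $\beta>1$, and let $\{x_k\}$ be generated by the ALLM algorithm.*

(1) *Suppose that condition (i) or (ii) of Lemma 3 holds, that $\delta\le2v$, and that $x^*$ is an accumulation point. Then $x_k\to x^*$ with Q-order at least $1+v$.*

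(2) *Suppose that $v=\delta=1$, that $x_k\in N(x^*,b/2)$ for large $k$, and that $\operatorname{dist}(x_k,X^*)\to0$. Then $\{x_k\}$ converges at least R-linearly to a solution.*

**Proof.** The step $d_k$ minimizes $\varphi_k(d)=\|F_k+J_kd\|^2+\lambda_k\|d\|^2$. In particular, (12) applies with $\Delta=\|d_k\|$.

(1) Lemma 3 gives (3). As in [3], the inequality $\varphi_k(d_k)\le\varphi_k(h_k)$ yields, for $x_k$ near $x^*$,

$$\|d_k\|^2\le\|h_k\|^2+\Omega(\|h_k\|)^2/\lambda_k\le Ce_k^2.$$

Hence $\pi_k\ge c_1\|d_k\|$, while $T_k\le C\|d_k\|^{1+v}$. By Lemma 1, there is a neighborhood of $x^*$, independent of $\mu_k$, in which $\hat r_k\ge r_k>p_2$ and

$$\|d_k\|\le C(e_k-e_{k+1}).$$

Summation as in Lemma 5 gives $x_k\to x^*$ and $\|x_k-x^*\|\le Ce_k$. Also, $\mu_k$ is eventually nonincreasing.

If (5) fails, then $\|w_k\|\le2T_k$. If it holds, Lemma 4 gives $\|w_k\|\le6\lambda_k\|d_k\|/\sigma$. Since $\delta\ge1\ge v$, it follows that

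$$e_{k+1}\le C(e_k^{1+v}+e_k^{1+\delta})\le Ce_k^{1+v}.$$

The bounds $c_1e_k\le\|x_k-x^*\|\le Ce_k$ complete this part.

(2) We have $e_k\to0$. For large $k$,

$$\|d_k\|\le\frac{e_k}{2\sqrt{\lambda_k}}\le\sqrt{\frac{e_k}{2\mu_k}}.\tag{19}$$

By (11) and (12), $\pi_k\ge c_1\sqrt{e_k}\|d_k\|$. Therefore

$$T_k\le\tfrac\kappa2\|d_k\|^2\le C\pi_k/\sqrt{\mu_k}.$$

Lemma 1 shows that $\mu_k$ is bounded above. Since $\mu_k\ge m$, there are at most $N_1$ consecutive rejections, for some integer $N_1$.

For $\alpha\in[0,1]$, (11) now gives

$$Pred_k\ge e_k^2-\varphi_k(\alpha h_k)\ge(\alpha\eta-C\alpha^2)e_k^2.$$

A small fixed $\alpha$ yields $Pred_k\ge c_1e_k^2$. Also, $e_{k+1}\le e_k+T_k\le Ce_k$. An accepted step thus satisfies $e_{k+1}^2\le M_k^2-c_1e_{k+1}^2$, so $e_{k+1}\le\zeta M_k$ for a fixed $\zeta<1$. It follows that

$$M_{k+N_0+N_1+1}\le\zeta M_k.$$

Hence $e_k\to0$ R-linearly, and summing (19) proves the claim. $\square$

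By (7), Theorem 3 extends the convergence theorem of [9] to the critical exponent. In particular, if $v=1$, $\gamma=1/2$ and $c^2>\kappa$, then ALLM is locally quadratic for every $\delta\in[1,2]$.

## 4. Sharpness Examples

The examples below are exact computations; we report no numerical experiments. An *LM sequence* is any sequence with $x_{k+1}\in\{x_k,\ x_k+d_k(\lambda_k)\}$, for arbitrary parameters $\lambda_k\ge0$. In each example $x^*=0$.

**Example 1** (superlinear convergence fails at $\beta=\sqrt2$)**.** Let $F(s,y)=(sy,0)^T$. We may take $\omega(t)=t$. The solution set consists of the two axes, and

$$\|F(s,y)\|\ge\min\{|s|,|y|\}^2=\Omega\big(\sqrt2\operatorname{dist}((s,y),X^*)\big).$$

At $(s,s)$ with $s>0$, the LM step is

$$-\frac{s^3}{2s^2+\lambda}(1,1)^T.$$

Every LM sequence starting there stays on the diagonal and satisfies $\|x_{k+1}\|\ge\|x_k\|/2$. The origin is the only solution on the diagonal, and (3) fails there. Thus $\beta>\sqrt2$ cannot be weakened to $\beta\ge\sqrt2$ in Lemma 3 or Theorem 2(1). The linear rate in Theorem 2(2) is attained.

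**Example 2** (linear convergence fails at $\beta=1$)**.** Let $\psi(s)=\exp(-1/s^2)$ with $\psi(0)=0$, and put

$$F(s,y)=\tfrac12\big(y^2-\psi(s)^2,\ 0\big)^T.$$

Near the origin the Hessian of the first component has norm one, so we may take $\omega(t)=t$. Moreover,

$$\|F(s,y)\|=\tfrac12|y-\psi(s)|\,|y+\psi(s)|\ge\Omega\big(\operatorname{dist}((s,y),X^*)\big).$$

At $(s,0)$ with $0<s<1$, every LM step points toward the origin and has length at most $\psi(s)/(2\psi'(s))=s^3/4$. An LM sequence starting at $(s_0,0)$ therefore has $x_k=(s_k,0)$ with $s_{k+1}^{-2}\le s_k^{-2}+1$. Hence

$$\|x_k\|\ge(s_0^{-2}+k)^{-1/2}.$$

The origin is the only stationary point of $\|F\|^2$ on this axis. By Theorem 1, the MFLM iterates converge to it, but no LM sequence from this starting point does so linearly.

If $\psi(s)$ is replaced by $\exp(-1/s^2)\sin(1/s)$, Assumption 2 still holds with $\beta=1$. The positive local maxima of $\psi^2$ then give points $(s,0)$, arbitrarily close to the origin, at which $F\ne0$ and $J^TF=0$. Every LM step vanishes at these points, so even local convergence to a solution fails.

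**Example 3** (the constant rank threshold is sharp for every $v$)**.** Let $n=1$, $\omega(t)=\kappa t^v$ and $F(x)=\Omega(\max\{x,0\})$. Assumption 2 holds with $\beta=1$, and $J$ vanishes on $X^*=(-\infty,0]$. Every LM sequence with $x_0>0$ satisfies

$$x_{k+1}\ge x_k-\frac{F(x_k)}{F'(x_k)}=\frac{v}{1+v}x_k.$$

**Example 4** (the order $1+v$ is optimal)**.** With the same $\omega$, let $F(x)=x+\Omega(\max\{x,0\})$. Then (3) holds, and every LM sequence with $x_0>0$ satisfies

$$x_{k+1}\ge x_k-\frac{F(x_k)}{F'(x_k)}=\frac{v\,\Omega(x_k)}{1+\kappa x_k^v}.$$

## 5. Conclusions

At the critical Hölder exponent, the guaranteed local rate of the LM method depends on the normalized error bound constant $\beta$ in (7). The MFLM algorithm has order $1+v$ when $\beta>\sqrt2$ and is at least R-linear when $\beta>1$. Without any change of parameters, it is also locally Q-superlinear for every continuously differentiable system satisfying the usual local error bound.

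Both thresholds are optimal for Lipschitz Jacobians. Under constant rank on the solution set, the threshold for superlinear convergence is $1$, and this is optimal for every $v$. Without that rank condition, we have not determined the optimal constants for a fixed $v<1$.
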